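# Sharp Limits to the Asymptotic Efficiency of Drift Estimators for Controllable Ornstein-Uhlenbeck Processes with Regular Explosive Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the moments of the error in estimating the drift matrix $F$ of a multidimensional Ornstein-Uhlenbeck process, observed on $[0,T]$ from a fixed starting point. The error is normalized by the expected information. We assume the Kalman rank condition, and that each eigenvalue with positive real part has a single Jordan block. Such an eigenvalue, of multiplicity $m$, is given the index $1/m$ if it is real and $2/m$ otherwise. Let $q^*$ be the smallest index. For least squares there are three cases. (1) Moments of order below $q^*$ are bounded. (2) The moment of order $q^*$ has exact order $T$. (3) Higher moments grow at an explicit exponential rate, which cannot be lowered by any estimator that is locally uniformly consistent throughout the model.

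When the eigenvalues with positive real parts are simple, it follows that the first-moment efficiency bound stated by Basak and Lee holds if and only if $F$ has no positive real eigenvalue. If there is one, we find the exact constant of linear growth. We also show that the bound then fails at $F$ for every estimator that is consistent at one explicit second matrix.

## 1. Introduction

Linear diffusions are used to model both stable and explosive systems, and one would like a single standard of accuracy for estimating their drift. Consider the Ornstein-Uhlenbeck (OU) process

$$dY_t=FY_t\,dt+A\,dW_t,\qquad Y_0=y_0. \tag{1.1}$$

Here $y_0\in\mathbb R^p$ is fixed, $A$ is a $p\times r$ matrix and $W$ is an $r$-dimensional standard Brownian motion. The least squares estimator of $F$ is

$$\hat F_T=\Big(\int_0^T dY_t\,Y_t'\Big)C_T^{-1}=F+AS_TC_T^{-1},\qquad C_T=\int_0^TY_tY_t'\,dt,\quad S_T=\int_0^TdW_t\,Y_t'. \tag{1.2}$$

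Put $J_T=E_F(C_T)$. When $A=I$, this is the Fisher information for each row of $F$. For any estimator $\tilde F_T$ and any $q>0$, define

$$R_T(q;\tilde F,F)=E_F\Big[\big({\rm Tr}[(\tilde F_T-F)J_T(\tilde F_T-F)']\big)^{q/2}\Big],\qquad R_T(q)=R_T(q;\hat F,F). \tag{1.3}$$

Our starting point is the paper of Basak and Lee [2], which carries the programme of Lai and Wei [12] over to continuous time. They assume a rank condition and that the eigenvalues with positive real parts are distinct. Their Theorem 2.1 states that $\hat F_T$ is strongly consistent. Their Theorem 2.2 states that it is asymptotically efficient, in the sense that $R_T(1)=O(1)$. We ask how large $q$ can be in such a bound, and whether another estimator would allow a larger $q$.

Under their assumptions the answer is as follows. If no eigenvalue has positive real part, every $q$ is allowed. If there are such eigenvalues and none is real, exactly the $q<2$ are allowed. If there is a positive real eigenvalue, exactly the $q<1$ are allowed, so their Theorem 2.2 needs correction. Its proof takes the inverse of the limiting normalized information to be integrable, and in one dimension this is the inverse square of a Gaussian variable.

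Changing the estimator does not help: no estimator satisfies their bound throughout their model. We also treat repeated eigenvalues, where a Jordan block of size $m$ divides the threshold by $m$.

The scalar explosive process has been studied in detail. Feigin [6] obtained a Cauchy limit for $\hat F_T$, which by Fatou's lemma already gives $R_T(1)\to\infty$ in that case. Bercu, Coutin and Savy [3] obtained its sharp large deviations. For vector autoregressions, Faradonbeh, Tewari and Michailidis [16] and Sarkar and Rakhlin [15] proved high-probability bounds using anti-concentration of the explosive limit vector. Nielsen [13] and Phillips and Magdalinos [14] showed that least squares is inconsistent when an explosive root has several Jordan blocks. We use the forward decomposition that appears in their work.

Moment bounds for least squares and for inverse information matrices in time series were developed by Bhansali and Papangelou [4], Findley and Wei [7] and Chan and Ing [5]. The covering argument of Section 3 follows that line. For locally asymptotically mixed normal models, Jeganathan [9] bounds the limiting local maximal risk from below. Such a bound gives neither a rate of divergence nor a conclusion at a fixed $F$. To our knowledge, the multidimensional threshold, the growth at the threshold and the failure of the bound for all consistent estimators have not appeared before.

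Section 2 contains the assumptions and the main theorems. Section 3 treats the polynomially growing part of the process, and Section 4 the eigenvalues with positive real parts. Section 5 combines them to find the risk of $\hat F_T$. Section 6 proves the lower bounds for arbitrary estimators and ends with some remarks. Two auxiliary lemmas are in the Appendix.

## 2. Basic Assumptions and the Main Theorems

Let $\sigma_+$ be the set of eigenvalues of $F$ with positive real part.

**ASSUMPTION**

(a) ${\rm RANK}[A:FA:\cdots:F^{p-1}A]=p$.

(b) Every $\lambda\in\sigma_+$ is simple.

(b′) Every $\lambda\in\sigma_+$ is *regular*, that is, it has a one-dimensional eigenspace.

Conditions (a) and (b) are those of [2]. Condition (b′) is weaker than (b), and it holds for all continuous autoregressive (CAR) processes. The other eigenvalues are unrestricted, and $AA'$ may be singular.

We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert-Schmidt norm of a matrix. The norm of $L^2(I)$ is $\|\cdot\|_I$, while $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,T]$. Thus $v'C_Tv=\|v'Y\|^2$. The positive constants $c,K$ may change from line to line and do not depend on $T$.

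By (a),

$$\int_0^1|v'e^{\pm Fs}A|^2ds\ge c|v|^2. \tag{2.1}$$

Applying this to the variance of $v'Y_t$ gives, for $T\ge2$ and with $c$ locally uniform in $F$,

$$J_T\succeq cTI,\qquad J_T\succeq c\,e^{FT}e^{F'T}. \tag{2.2}$$

For $\lambda\in\sigma_+$, let $a_\lambda={\rm Re}\,\lambda$ and let $m_\lambda$ be the algebraic multiplicity. Let $\nu_\lambda=1$ if $\lambda$ is real and $\nu_\lambda=2$ otherwise. Define

$$\alpha_\lambda=\nu_\lambda/m_\lambda,\qquad q^*=\min_{\lambda\in\sigma_+}\alpha_\lambda,$$

with $q^*=\infty$ if $\sigma_+$ is empty. We drop the subscript $\lambda$ when one eigenvalue is being discussed.

**THEOREM 2.1** *Suppose that (a) and (b′) hold.*

*(i) If $0<q<q^*$, then $R_T(q)=O(1)$.*

*(ii) If $q^*<\infty$, then $cT\le R_T(q^*)\le KT$ for all large $T$.*

*(iii) If $q>q^*$, then*
$$\lim_{T\to\infty}T^{-1}\log R_T(q)=\max_{\lambda\in\sigma_+}a_\lambda(q-\alpha_\lambda).$$

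For the criterion of [2], the constant in (ii) can be computed.

**THEOREM 2.2** *Suppose that (a) and (b) hold. For real $\lambda\in\sigma_+$ with real left eigenvector $\ell$ (a row), put $\tau_\lambda=\sqrt{2\lambda}\,\ell y_0/|\ell A|$. Then*

$$\lim_{T\to\infty}\frac{R_T(1)}T=\sqrt{\frac2\pi}\;E|AW_1|\sum_{\lambda\in\sigma_+\cap\mathbb R}\lambda\sqrt{1+\tau_\lambda^2}\;e^{-\tau_\lambda^2/2}\prod_{\mu\in\sigma_+\setminus\{\lambda\}}\Big|\frac{\lambda+\mu}{\lambda-\mu}\Big| .$$

**EXAMPLE** For $p=1$, $A=1$, $y_0=0$ and $F>0$, we get $R_T(1)\sim 2FT/\pi$. All three cases of Theorem 2.1 occur among CAR(2) processes. With roots $1\pm i$, $R_T(1)$ is bounded. With roots $1$ and $2$, it grows linearly. With the double root $1$, it equals $e^{T/2+o(T)}$.

We now turn to arbitrary estimators, that is, measurable functions of $(Y_t)_{t\le T}$. They may depend on $A$ and $y_0$. Write $P_H$ for the law of (1.1) with drift matrix $H$. We call $\tilde F_T$ *consistent at $H$* if $\tilde F_T\to H$ in $P_H$-probability. We call it *locally uniformly consistent at $H$* if $\tilde F_T\to H$ in $P_{H_T}$-probability whenever $H_T\to H$.

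Let $\ell_0$ be a left eigenvector for $\lambda\in\sigma_+$, real if $\lambda$ is real. Identifying $\mathbb C$ with $\mathbb R^2$, let $M_0$ be the real $\nu\times p$ matrix of the map $y\mapsto\ell_0y$. Define

$$\Sigma_0=\int_0^\infty M_0e^{-Fs}AA'e^{-F's}M_0'\,ds,\qquad F^\lambda=F-AA'M_0'\Sigma_0^{-1}M_0. \tag{2.3}$$

The matrix $\Sigma_0$ is positive definite by (2.1). Formula (2.3) is the minimum-energy feedback of linear control theory [11], which mirrors $\lambda$ in the imaginary axis. For $p=1$, $F^\lambda=-F$. We show in Section 6 that $F^\lambda$ inherits each of (a), (b) and (b′) from $F$.

**THEOREM 2.3** *Suppose that (a) and (b′) hold, and let $\lambda\in\sigma_+$. If $m_\lambda=1$, let $\tilde F_T$ be consistent at $F^\lambda$. If $m_\lambda\ge2$, let it be locally uniformly consistent at $F^\lambda$. Then, for every $q>0$,*

$$T^{(m_\lambda-1)q}\,e^{-a_\lambda(q-\alpha_\lambda)T}\,R_T(q;\tilde F,F)\to\infty .$$

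*Moreover, $\hat F_T$ is locally uniformly consistent at every matrix satisfying (a) and (b′). Hence the exponent in Theorem 2.1(iii) is the smallest possible among estimators with this property.*

This bound holds at each fixed $F$, so there are no points of superefficiency.

**COROLLARY 2.1** *Suppose that (a) and (b) hold. Then $R_T(1)=O(1)$ if and only if $F$ has no positive real eigenvalue. If $\lambda$ is such an eigenvalue, no estimator has bounded risk (1.3) with $q=1$ at both $F$ and $F^\lambda$. With $q=2$, the same is true for every $\lambda\in\sigma_+$.*

**Proof.** The first assertion follows from Theorem 2.1. By (2.2), bounded risk at $F^\lambda$ implies consistency there. Theorem 2.3 then gives the other two. ∎

Finally, for nondegenerate noise the order $T$ cannot be lowered uniformly near $F$.

**THEOREM 2.4** *Suppose that $AA'$ is nonsingular, (b) holds and $\sigma_+\ne\emptyset$. Then, for all large $T$,*

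$$\inf_{\tilde F_T}\ \sup_{|H-F|\le1/T}R_T(q^*;\tilde F,H)\ge cT,$$

*where the infimum is over all estimators.*

## 3. The Polynomially Growing Part

Only (a) is assumed in this section. Let $\Pi_\lambda$ be the spectral projections of $F$. Let $\Pi_+,\Pi_0,\Pi_-$ be their sums over the eigenvalues with positive, zero and negative real parts. Put

$$Z=\Pi_+y_0+\int_0^\infty e^{-Fs}\Pi_+A\,dW_s .$$

By (2.1), $Z$ is a nondegenerate Gaussian vector in the range of $\Pi_+$. We have

$$Y_t=e^{Ft}Z+V_t,\qquad V_t=(I-\Pi_+)Y_t-\int_t^\infty e^{F(t-s)}\Pi_+A\,dW_s. \tag{3.1}$$

The size of $V$ is measured by

$$D_T=I+\int_0^{T+1}\Pi_0e^{Fs}AA'e^{F's}\Pi_0'\,ds .$$

Indeed, for $t\le T$,

$$E|\Pi_\pm V_t|^2\le K,\qquad E(v'\Pi_0V_t)^2\le Kv'D_Tv,\qquad E(V_tV_t')\preceq KD_T. \tag{3.2}$$

Only the mean of $\Pi_0V_t$ needs comment. By (a), $y_0=\int_0^1e^{Fs}Au(s)\,ds$ for some $u\in L^2[0,1]$. The Cauchy-Schwarz inequality then bounds $(v'\Pi_0e^{Ft}y_0)^2$ by $Kv'D_Tv$.

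We call a family $\Xi_T\ge0$ of random variables *tame* if, for every $k$, there is a $K$ such that

$$E(\Xi_T^k\mid Z)\le K(1+|Z|)^K\quad\text{for all }T\ge K .$$

Sums, products and positive powers of tame families are tame. The symbol $\Xi_T$ denotes a tame family that may change from line to line. By Lemma 7.2, Gaussian polynomials of degree at most two with bounded first absolute moments are tame in absolute value.

**THEOREM 3.1** *Under (a), simultaneously for all $v\in\mathbb R^p$,*

$$Tv'D_Tv+\|v'e^{F\cdot}Z\|^2\le\Xi_T\|v'Y\|^2. \tag{3.3}$$

Let $\mathcal E$ be the $p$-dimensional space of solutions of $\chi(d/dt)f=0$, where $\chi$ is the characteristic polynomial of $F$. For an interval $I$, obtain $Y^I$ from $Y$ by subtracting from each coordinate its projection on $\mathcal E$ in $L^2(I)$. Put $\Gamma_I=\int_IY_t^I(Y_t^I)'\,dt$.

On $I=[u,u+h]$, the coordinates of $e^{F(t-u)}Y_u$ belong to $\mathcal E$. Hence $Y^I$ is a centred Gaussian process that depends only on the increments of $W$ over $I$, and the law of $\Gamma_I$ depends only on $h$. The proof of Theorem 3.1 rests on the next lemma.

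**LEMMA 3.1** *If $n\ge1$, $T\ge3n$ and $I$ has length $h=T/n$, then $E\Gamma_I\succeq c_nTD_T$.*

**Proof.** Take $I=[0,h]$. Let $A_i$ be the $i$th column of $A$, and put $f^{i,s}(t)=v'e^{F(t-s)}A_i$. By the Itô isometry,

$$E\,v'\Gamma_Iv=\sum_i\int_0^h\min_{g\in\mathcal E}\Big(\|g\|_{[0,s]}^2+\|f^{i,s}-g\|_{[s,h]}^2\Big)ds .$$

Let $s\in[h/3,2h/3]$, and write $f^{i,s}=g+(f^{i,s}-g)$. Both summands belong to $\mathcal E$. By Lemma 7.1(i), the expression in parentheses is at least $c\|f^{i,s}\|^2_{[s,s+1]}$. By Lemma 7.1(ii), applied to each summand with $I'=[0,3T]$, it is also at least

$$c_n\int_0^{T+1}(v'\Pi_0e^{Ft}A_i)^2dt .$$

Sum over $i$, use (2.1), and integrate over $s\in[h/3,2h/3]$. ∎

**Proof of Theorem 3.1.** Divide $[0,T]$ into $n$ equal intervals $I_j$, and put

$$G=(TD_T)^{-1/2}\sum_j\Gamma_{I_j}(TD_T)^{-1/2},\qquad \Xi^0_T=\|(TD_T)^{-1/2}V\|^2 .$$

The family $\Xi_T^0$ is tame by (3.2). The coordinates of $Y-V$ lie in $\mathcal E$, so ${\rm Tr}\,G\le\Xi_T^0$. Also $\sum_j\Gamma_{I_j}\preceq C_T$.

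Fix a unit vector $u$. Then $u'Gu$ is the squared norm of a centred Gaussian element with $n$ independent components. By Lemma 3.1, each component has second moment at least $c_n$. The covariance operator $\mathcal Q$ of this element therefore satisfies

$$\det(I+2t\mathcal Q)\ge(1+2c_nt)^n\quad(t>0),\qquad{\rm Tr}\,\mathcal Q\le K .$$

Conditioning on $Z$ subtracts from $\mathcal Q$ a nonnegative operator of rank at most $p$. By interlacing, this divides the determinant by at most $(1+2Kt)^p$. Conditioning also introduces a mean, which can only decrease the Laplace transform of the squared norm. Therefore

$$E(e^{-tu'Gu}\mid Z)\le(1+2Kt)^{p/2}(1+2c_nt)^{-n/2}.$$

Taking $t=1/\epsilon$ gives $P(u'Gu\le4\epsilon\mid Z)\le K_n\epsilon^{(n-p)/2}$ for $0<\epsilon<1$.

Take an $\epsilon$-net of the unit sphere with at most $(3/\epsilon)^p$ points. If $\lambda_{\min}(G)\le\epsilon$ and ${\rm Tr}\,G\le1/\epsilon$, then some point $u$ of the net has $|G^{1/2}u|\le2\sqrt\epsilon$. Thus, for $T\ge3n$,

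$$P\big(\lambda_{\min}((TD_T)^{-1/2}C_T(TD_T)^{-1/2})\le\epsilon\mid Z\big)\le K_n\epsilon^{(n-3p)/2}+P(\Xi_T^0>1/\epsilon\mid Z).$$

Since $n$ is arbitrary, $Tv'D_Tv\le\Xi_T\|v'Y\|^2$. To finish, use $\|v'V\|^2\le\Xi^0_T\,Tv'D_Tv$ and (3.1). ∎

## 4. Eigenvalues with Positive Real Parts

Assume (a) and (b′). For $\lambda\in\sigma_+$ put $N=(F-\lambda I)\Pi_\lambda$. Choose a basis $w_0,\dots,w_{m-1}$ of the range of $\Pi_\lambda$ with $w_j=N^jw_0$. We take real bases for real eigenvalues and conjugate bases for conjugate eigenvalues. Let $\ell_j=\ell_j\Pi_\lambda$ be the dual row vectors, so that $\ell_0N=0$ and $\ell_jN=\ell_{j-1}$.

Define the *Jordan coordinates* of $Z$, and their generating polynomial, by

$$\zeta_j=\ell_jZ,\qquad\zeta(x)=\sum_{j<m}\zeta_jx^j .$$

With one eigenvalue taken from each conjugate pair, the Jordan coordinates have a nondegenerate joint Gaussian law. Each of them lives in $\mathbb R^{\nu_\lambda}$. Put

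$$\phi_\lambda=\min\big(|\zeta_0|^{-m},\,T^{m-3/2}e^{aT}\big),\qquad\psi_\lambda=\min\big(T^{-1/2},\,T^{m-1}e^{-aT}|\zeta_0|^{-m}\big), \tag{4.1}$$

and let $\phi$ and $\psi$ be their sums over $\sigma_+$. Write $\Delta=\hat F_T-F$ and $L_T=|\Delta J_T^{1/2}|$, so that $R_T(q)=EL_T^q$.

**THEOREM 4.1** *Under (a) and (b′),*

$$\|\Delta Y\|\le\Xi_T(1+T\psi),\qquad L_T\le\Xi_T(1+\phi)(1+T\psi). \tag{4.2}$$

We first decompose $S_T$. Let $\mathcal E_+\subset\mathcal E$ consist of the real functions whose exponents lie in $\sigma_+$, and let $(f_k)$ be an orthonormal basis of $\mathcal E_+$ in $L^2[0,T]$. By the Gram-Schmidt procedure, we may arrange that the functions $f_k(T-\cdot)$ converge, coefficient by coefficient, to an orthonormal basis of

$$\mathcal H={\rm span}\{u^je^{-\mu u}:\mu\in\sigma_+,\ j<m_\mu\}\subset L^2[0,\infty).$$

In particular, $\int_0^T|f_k|\,dt\le K$. Let

$$\omega_T=\sum_kf_k\int_0^Tf_k\,dW$$

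be the projection of white noise on $\mathcal E_+$. Its norm $\|\omega_T\|$ is tame.

**LEMMA 4.1** *For all $v\in\mathbb R^p$,*

$$S_Tv=\langle\omega_T,v'e^{F\cdot}Z\rangle+\int_0^Tv'(I-\Pi_+)Y_t\,dW_t+\tilde S_T\Pi_+'v, \tag{4.3}$$

*where $|\tilde S_T|/T$ is tame. The middle term has norm at most $\Xi_T(Tv'D_Tv)^{1/2}$.*

**Proof.** The last assertion follows from (3.2), the Itô isometry and Lemma 7.2.

Put $Z_t=e^{-Ft}\Pi_+Y_t$ and $Q_t=\int_0^te^{Fs}\Pi_+\,dW_s^i$. Then (4.3) holds if the transposed $i$th row of $\tilde S_T$ is $\int_0^TdQ_t\,Z_t-Q_TZ$. By Itô's product rule, this vector equals

$$-Q_T(Z-Z_T)-\int_0^TQ_te^{-Ft}\Pi_+A\,dW_t-T\Pi_+A_i .$$

Both $Q_te^{-Ft}$ and $e^{FT}(Z-Z_T)$ are Gaussian with bounded second moments. The three terms are therefore $O(1)$, $O(\sqrt T)$ and $O(T)$ in mean square. They have degree at most two, so Lemma 7.2 applies. ∎

**Proof of Theorem 4.1.** Since $N^j\Pi_\lambda Z=\zeta(N)w_j$,

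$$e^{F(T-u)}Z=\sum_{\lambda\in\sigma_+}\sum_{j<m}e^{FT}\zeta(N)w_j\;e^{-\lambda u}\frac{(-u)^j}{j!}. \tag{4.4}$$

The functions of $u$ in this sum are linearly independent on $[0,1]$. Hence $|v'e^{FT}\zeta(N)w_j|\le K\|v'e^{F\cdot}Z\|$. On the range of $\Pi_\lambda$, the operator $\zeta(N)$ has determinant $\zeta_0^m$. Cramer's rule gives

$$|v'e^{FT}\Pi_\lambda|\le K(1+|Z|)^{m-1}|\zeta_0|^{-m}\|v'e^{F\cdot}Z\|. \tag{4.5}$$

We also have $|e^{\pm FT}\Pi_\lambda|\le KT^{m-1}e^{\pm aT}$, and (3.3) gives $|v|\le\Xi_TT^{-1/2}\|v'Y\|$. Combining these facts with (3.3) and (4.5),

$$|v'e^{FT}\Pi_\lambda|\le\Xi_T\phi_\lambda\|v'Y\|,\qquad|v'\Pi_\lambda|\le\Xi_T\psi_\lambda\|v'Y\|. \tag{4.6}$$

Lemma 4.1, (3.3) and (4.6) yield $|S_Tv|\le\Xi_T(1+T\psi)\|v'Y\|$ for all $v$. Since $\|\Delta Y\|=|AS_TC_T^{-1/2}|$, the first bound in (4.2) follows.

Next let

$$\bar B_T=\int_0^Te^{-Fu}E(ZZ')e^{-F'u}du .$$

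This converges to a matrix $\bar B$ whose range is that of $\Pi_+$. Apply Minkowski's inequality in $L^2(dP\times dt)$ to (3.1). By (3.2), for every matrix $\Theta$ with $p$ columns,

$$\Big|\,|\Theta J_T^{1/2}|-|\Theta e^{FT}\Pi_+\bar B_T^{1/2}|\,\Big|\le K|\Theta(TD_T)^{1/2}|. \tag{4.7}$$

Take $\Theta=\Delta$, and apply (3.3) and (4.6) to its rows. This gives $L_T\le\Xi_T(1+\phi)\|\Delta Y\|$, and with it the second bound. ∎

## 5. Risk in the General Model

We now show that the factor $|\zeta_0|^{-m}$ in Theorem 4.1 is attained, even when $\zeta_0$ is exponentially small. Fix $\lambda\in\sigma_+$, and write $Z=(\zeta_0,z^\circ)$, where $z^\circ$ lists all the other Jordan coordinates.

Let $\xi$ be the coefficient of $e^{-\lambda u}(-u)^{m-1}/(m-1)!$ in the projection on $\mathcal H$ of an $r$-dimensional white noise. It is Gaussian, and $A\xi\ne0$ a.s.

**LEMMA 5.1** *Assume (a) and (b′). Fix $z^\circ$ with no zero entry, a number $s\in(0,a/m)$, and $\theta$ with $|\theta|=1$, real if $\lambda$ is real. Conditionally on $Z=(\theta e^{-sT},z^\circ)$,*

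$$e^{-msT}L_T\to\nu\,\big|{\rm Re}(\theta^{-m}\zeta_1^{m-1}A\xi\,\ell_0)\,\bar B^{1/2}\big|$$

*in law and with all moments. The limit is positive a.s. Here $\zeta_1^{m-1}$ means $1$ if $m=1$.*

**Proof.** All statements refer to the conditional laws. Under them, tame families have bounded moments and $\psi$ is exponentially small. By (4.2) and (3.3), both $\|\Delta Y\|$ and $|\Delta(TD_T)^{1/2}|$ are bounded in probability.

Fix $f=f_k$. By (4.5) and a dimension count, there is a real $v$ with $v'=v'\Pi_+$ and $v'e^{F\cdot}Z=f$. By (4.5) again, $|v|$ is exponentially small. By (3.1) and (4.3), the normal equation $\Delta C_Tv=AS_Tv$ reads

$$\langle\Delta e^{F\cdot}Z,f\rangle+\langle\Delta V,f\rangle+\langle\Delta Y,v'\Pi_+V\rangle=A\langle\omega_T,f\rangle+A\tilde S_Tv .$$

The two terms containing $v$ tend to zero in probability. Also,

$$|\langle\Delta V,f\rangle|\le T^{-1/2}\,|\Delta(TD_T)^{1/2}|\,\Big|\int_0^Tf(t)D_T^{-1/2}V_t\,dt\Big| .$$

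The last factor is tame, by (3.2) and $\int|f|\le K$. So this term tends to zero as well. The coordinates of $\Delta e^{F\cdot}Z$ lie in $\mathcal E_+$, and we conclude that

$$\|\Delta e^{F\cdot}Z-A\omega_T\|\to0\quad\text{in probability.}$$

The unconditional covariance of $\int f_k\,dW$ with $Z$ tends to zero. Hence these integrals are asymptotically independent and standard normal under the conditional laws too. Now compare coefficients using (4.4). The vectors $\Delta e^{FT}\zeta(N)w_j$ are bounded in probability for every eigenvalue in $\sigma_+$. For $\lambda$ itself, $\Delta e^{FT}\zeta(N)w_{m-1}\to A\xi$ in law.

Expanding the inverse as a finite geometric series shows that, as $\zeta_0\to0$,

$$\zeta_0^m\zeta(N)^{-1}\Pi_\lambda\to(-\zeta_1)^{m-1}w_{m-1}\ell_0 .$$

Therefore $\zeta_0^m\Delta e^{FT}\Pi_\lambda\to(-\zeta_1)^{m-1}A\xi\,\ell_0$ in law. For $\mu\in\sigma_+\setminus\{\lambda,\bar\lambda\}$, the matrix $\Delta e^{FT}\Pi_\mu$ is bounded in probability. Convergence in law now follows from (4.7), and convergence of moments from (4.2).

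The limit is positive because $A\xi\neq0$, $\ell_0w_0=1$ and $\bar B$ has the same range as $\Pi_+$. In the nonreal case we also use $\bar\ell_0w_0=0$. ∎

**Proof of Theorem 2.1.**

*Upper bounds.* By (4.2),

$$R_T(q)\le KE\big[(1+|Z|)^K(1+\phi)^q(1+T\psi)^q\big].$$

The density of $Z$, multiplied by $(1+|z|)^K$, is at most a constant multiple of a Gaussian density under which the Jordan coordinates are independent. Write $P^*$ and $E^*$ for this law.

For a given $\lambda$, put $x=|\zeta_0|^{-m}$, $b=T^{m-3/2}e^{aT}$ and $b_1=T^{2-2m}b$. Then

$$P^*(x>y)\le Ky^{-\alpha},\qquad\phi_\lambda=\min(x,b),\qquad T\psi_\lambda=T^{1/2}\min(1,x/b_1).$$

Integrating the tail shows that $E^*(T\psi_\lambda)^q$ is exponentially small. Splitting the range of $x$ at $b_1$ and $b$ gives the following bounds.

| | $q<\alpha$ | $q=\alpha$ | $q>\alpha$ |
|---|---|---|---|
| $E^*\phi_\lambda^q$ | $O(1)$ | $O(T)$ | $O(b^{q-\alpha})$ |
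| $E^*(T\psi_\lambda\phi_\lambda)^q$ | $o(1)$ | $O\big(T^{q/2}(1+(m-1)\log T)\big)$ | $O(T^{q/2}b^{q-\alpha})$ |

The middle entry of the last row is $O(T)$, because $\alpha\le2$ always and $\alpha\le1$ when $m\ge2$. For $\mu\ne\lambda,\bar\lambda$, the variables $\psi_\mu$ and $\phi_\lambda$ are independent under $P^*$. This proves (i) and the upper bounds in (ii) and (iii).

*Lower bounds.* Let $g_Z$ be the density of the Jordan coordinates. Substitute $\zeta_0=\theta e^{-sT}$. The volume element is $Te^{-\nu sT}ds\,d\theta$, where $d\theta$ is counting measure on $\{\pm1\}$ or arc length on the unit circle. Thus

$$R_T(q)\ge T\int_0^{a/m}\!\!\iint e^{(mq-\nu)sT}\,E\big[(e^{-msT}L_T)^q\mid Z\big]\,g_Z\;dz^\circ\,d\theta\,ds. \tag{5.1}$$

For $q=\alpha$, Lemma 5.1 and Fatou's lemma give $\liminf R_T(q)/T>0$.

For $q>\alpha$, restrict the integral to $s>s_0$, where $0<s_0<a/m$. The same argument gives $R_T(q)\ge cTe^{(mq-\nu)s_0T}$ for large $T$. Letting $s_0\uparrow a/m$ gives the exponent $a(q-\alpha)$. ∎

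**Proof of Theorem 2.2.** Here every $m_\lambda$ equals $1$. Write

$$R_T(1)=E\frac{L_T}{1+\phi}+\sum_{\lambda\in\sigma_+}E\frac{\phi_\lambda L_T}{1+\phi}.$$

By (4.2) and the table, the first term and the terms with nonreal $\lambda$ are $O(1)$. For real $\lambda$, so is the contribution of $\{|\zeta_0|>1\}$.

After the substitution used in (5.1), the rest of the term for a real $\lambda$ is $T$ times the integral, over $s>0$, $\theta=\pm1$ and $z^\circ$, of

$$h_T=e^{-sT}\frac{\phi_\lambda}{1+\phi}\,E(L_T\mid Z)\,g_Z .$$

By (4.2), $h_T\le h+\tilde h_T$, where

$$h=Ke^{-c|z^\circ|^2}\min(1,e^{\lambda-s}),\qquad\tilde h_T=Ke^{-c|z^\circ|^2}e^{-sT}\phi_\lambda T\psi .$$

The function $h$ is integrable. The functions $\tilde h_T$ tend to zero almost everywhere, and $\int\tilde h_T=O(T^{-1/2})$ by the table. We may therefore pass to the limit under the integral.

For $s>\lambda$, (4.2) gives $h_T\to0$. For $s<\lambda$, Lemma 5.1 gives, almost everywhere,

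$$h_T\to E|A\xi|\,(\ell_0\bar B\ell_0')^{1/2}g_Z(0,z^\circ).$$

Let $g_\lambda$ be the density of $\zeta_0$. Since $\ell_0\bar B\ell_0'=E\zeta_0^2/(2\lambda)$, the contribution of $\lambda$ to $\lim R_T(1)/T$ is

$$2\lambda\,g_\lambda(0)\,\Big(\frac{E\zeta_0^2}{2\lambda}\Big)^{1/2}E|A\xi|. \tag{5.2}$$

The variable $\zeta_0$ is normal with mean $\ell_0y_0$ and variance $|\ell_0A|^2/(2\lambda)$. Hence

$$g_\lambda(0)(E\zeta_0^2)^{1/2}=(2\pi)^{-1/2}\sqrt{1+\tau_\lambda^2}\;e^{-\tau_\lambda^2/2}.$$

Finally, $\xi\sim N(0,\beta^2I_r)$, where $1/\beta$ is the distance in $L^2[0,\infty)$ from $e^{-\lambda u}$ to the span of the other $e^{-\mu u}$. The Gram matrix of these exponentials is a Cauchy matrix, and Cauchy's determinant formula gives

$$\beta=\sqrt{2\lambda}\prod_{\mu\in\sigma_+\setminus\{\lambda\}}\Big|\frac{\lambda+\mu}{\lambda-\mu}\Big| .$$

Substituting in (5.2) and summing over real $\lambda$ proves the theorem. ∎

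## 6. Limits to Asymptotic Efficiency

When $\zeta_0$ is exponentially small, a path generated by $F$ resembles one generated by $F^\lambda$, and a consistent estimator must then report a value near $F^\lambda$. We make this precise by a change of measure in the manner of Bahadur [1]. For a Jordan block we average over a shrinking family of alternatives.

**LEMMA 6.1** *Suppose that $F$ satisfies (a) and (b′). Then so does $F^\lambda$, and $F^\lambda$ satisfies (b) if $F$ does. Moreover, $(F^\lambda-F)w_0\ne0$.*

**Proof.** Condition (a) is unchanged when a matrix of the form $AU$ is added to $F$.

Let $\Lambda_0$ be the real $\nu\times\nu$ matrix of multiplication by $\lambda$. Then $M_0F=\Lambda_0M_0$ and $\Lambda_0\Sigma_0+\Sigma_0\Lambda_0'=M_0AA'M_0'$. It follows that

$$M_0F^\lambda=-\Sigma_0\Lambda_0'\Sigma_0^{-1}M_0 .$$

So $F^\lambda$ agrees with $F$ on the invariant subspace $\ker M_0$ and is stable on the quotient. Its generalized eigenvectors for eigenvalues with positive real parts therefore lie in the complexification of $\ker M_0$. This gives the assertions on (b′) and (b), and it shows that $F^\lambda\neq F$.

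The real matrix $F^\lambda-F$ vanishes on every vector of a Jordan basis of $F$ other than $w_0$ and $\bar w_0$. Hence it does not vanish on $w_0$. ∎

**LEMMA 6.2** *Under the hypotheses of Theorem 2.3, for every $\eta>0$,*

$$e^{a\alpha T}P_F(|\tilde F_T-F^\lambda|\le\eta)\to\infty .$$

**Proof.** Put $\epsilon=e^{-aT/m}$, so that $\epsilon^\nu=e^{-a\alpha T}$. Fix $\kappa\ge1$. If $m\ge2$, let $\delta$ range over the ball $\mathcal D=\{|\delta|\le3\kappa\epsilon\}$, taken in $\mathbb R$ if $\lambda$ is real and in $\mathbb C$ otherwise. If $m=1$, let $\mathcal D=\{0\}$.

*Step 1: the alternatives.* Put $\ell=\sum_{j<m}\delta^j\ell_je^{-NT}$. Then

$$\ell F=(\lambda+\delta)\ell-\delta^m\ell_{m-1}e^{-NT}.$$

Let $M$ and $\Lambda$ be the real matrices of $y\mapsto\ell y$ and of multiplication by $\lambda+\delta$. Let $\Sigma$ solve $\Lambda\Sigma+\Sigma\Lambda'=MAA'M'$, and put

$$H_\delta=F-AA'M'\Sigma^{-1}M .$$

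Uniformly on $\mathcal D$, we have $\ell\to\ell_0$, $\Sigma\to\Sigma_0$ and $H_\delta\to F^\lambda$. Also $H_0=F^\lambda$.

Under $P_F$, the process $X=MY$ satisfies

$$dX_t=(\Lambda X_t+\rho_t)\,dt+MA\,dW_t,\qquad\rho_t=-\delta^m\ell_{m-1}e^{-NT}Y_t .$$

The drifts are linear, so Girsanov's theorem applies ([10], Section 3.5). For events $\mathcal A$ of the observed path it gives $P_{H_\delta}(\mathcal A)=E_F(\mathcal L_\delta1_{\mathcal A})$, where

$$\log\mathcal L_\delta=-\int_0^TX_t'\Sigma^{-1}MA\,dW_t-\frac12\int_0^T|A'M'\Sigma^{-1}X_t|^2dt .$$

Apply Itô's formula to $X'\Sigma^{-1}X$ and use the equation for $\Sigma$. The quadratic time integrals cancel, leaving

$$\log\mathcal L_\delta=\nu(a+{\rm Re}\,\delta)T-\tfrac12X_T'\Sigma^{-1}X_T+\tfrac12X_0'\Sigma^{-1}X_0+\int_0^TX_t'\Sigma^{-1}\rho_t\,dt. \tag{6.1}$$

*Step 2: a rare event.* Let $\Omega_T$ be the event on which

$$|\zeta_0|\le\kappa\epsilon,\qquad1\le|\zeta_j|\le2\quad(1\le j<m),$$

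$$|\Pi_\lambda V_T|^2+\int_0^Te^{-a(T-t)/2}|\Pi_\lambda V_t|^2dt\le K_0 .$$

By (3.2) and Gaussian regression, $E(|\Pi_\lambda V_t|^2\mid\zeta_0,\dots,\zeta_{m-1})$ is bounded when all $|\zeta_j|\le2$. By Markov's inequality, there are constants $K_0$ and $c_0$, independent of $\kappa$, such that for large $T$

$$P_F(\Omega_T)\ge c_0\kappa^\nu\epsilon^\nu. \tag{6.2}$$

Suppose that $m\ge2$ and that $\Omega_T$ occurs. For large $T$, the map $\delta\mapsto\delta-\zeta(\delta)/\zeta_1$ is a contraction of the ball of radius $2\kappa\epsilon$ into itself. Hence $\zeta$ has a root $\delta_0$ in that ball. Call $\delta$ *good* if $|\delta-\delta_0|\le e^{-aT}$. If $m=1$, call $\delta=0$ good.

In both cases a good $\delta$ satisfies $|\zeta(\delta)|\le3\kappa e^{-aT}$. The good points fill at least a fraction $c_\kappa(e^{-aT}/\epsilon)^\nu$ of $\mathcal D$.

*Step 3: the likelihood on this event.* Let $\delta$ be good. Put

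$$x_t=\ell e^{Ft}Z,\qquad\bar\rho_t=-\delta^me^{\lambda t}\ell_{m-1}e^{-N(T-t)}Z .$$

Then $\dot x_t=(\lambda+\delta)x_t+\bar\rho_t$. On $\Omega_T$,

$$|x_T|=e^{aT}|\zeta(\delta)|\le3\kappa,\qquad|\bar\rho_t|\le K_\kappa e^{-a(T-t)/2}.$$

Since ${\rm Re}(\lambda+\delta)>0$, solving backwards from $T$ gives $|x_t|\le K_\kappa$ on $[0,T]$. Adding the contribution of $V$,

$$|X_t|\le K_\kappa(1+|\Pi_\lambda V_t|),\qquad|\rho_t|\le K_\kappa e^{-a(T-t)/2}(1+|\Pi_\lambda V_t|).$$

By (6.1), $\mathcal L_\delta\ge c_\kappa e^{\nu aT}$ for every good $\delta$. Hence the average of $\mathcal L_\delta$ over $\mathcal D$ is at least $c_\kappa\epsilon^{-\nu}$ on $\Omega_T$.

*Step 4: conclusion.* Let $\mathcal B=\{|\tilde F_T-F^\lambda|\le\eta\}$. By Step 3 and the consistency hypothesis,

$$P_F(\Omega_T\setminus\mathcal B)\le K_\kappa\epsilon^\nu\sup_{\delta\in\mathcal D}P_{H_\delta}(\mathcal B^c)=o(\epsilon^\nu).$$

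With (6.2), this gives $\liminf\epsilon^{-\nu}P_F(\mathcal B)\ge c_0\kappa^\nu$. Now let $\kappa\to\infty$. ∎

**LEMMA 6.3** *If $F$ satisfies (a) and (b′), then $\hat F_T$ is locally uniformly consistent at $F$.*

**Proof.** Let $H_T\to F$. In this proof $Y$, $C_T$, $J_T$ and $S_T$ refer to the drift $H_T$, all driven by the same $W$.

The space $\mathcal E$ depends continuously on the characteristic polynomial. Hence the first two moments of $\Gamma_{[0,3]}$ are continuous in the drift. Its mean is positive definite at $F$, by Lemma 3.1. Summing over consecutive intervals of length $3$ and using Chebyshev's inequality,

$$P_{H_T}(C_T\succeq cTI)\to1. \tag{6.3}$$

Put $h=\sum_{\lambda\in\sigma_+}m_\lambda a_\lambda$. Riesz projections around the distinct eigenvalues of $F$ give convergent changes of basis in which $H_T$ is block diagonal. For each $\eta>0$ and large $T$, the exponential at time $t\ge0$ of the block near an eigenvalue $\mu$ is bounded by $K_\eta e^{({\rm Re}\,\mu+\eta)t}$. Hadamard's inequality then gives

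$$\log\det J_T\le2hT+o(T).$$

Let $H_T^+$ consist of the blocks near $\sigma_+$, written in real form, and let $Y^+$ be the corresponding coordinates. Uniformly for $t\in[T-1,T]$, the vector $e^{-H_T^+t}Y_t^+$ converges in mean square to $Z$, written in these coordinates. Thus

$$e^{-H_T^+T}\int_{T-1}^TY_t^+(Y_t^+)'dt\;\big(e^{-H_T^+T}\big)'$$

converges in probability. The limit is positive definite a.s., by (4.4) and because every $\zeta_0$ is nonzero.

By (6.3), the Schur complement of the $Y^+$ block of $C_T$ is at least the identity with probability tending to one. Consequently

$$\log\det C_T\ge2hT-o_P(T).$$

The matrix $J_T^{-1/2}C_TJ_T^{-1/2}$ has expected trace $p$. The two determinant bounds therefore show that, for every $\eta>0$, we have $C_T\succeq Q:=e^{-\eta T}J_T$ with probability tending to one.

Let $s$ be a row of $S_T$. We use the method of mixtures [17]. Integrating the supermartingale $\exp(sx-x'C_Tx/2)$ over $x\sim N(0,Q^{-1})$ gives

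$$E\Big[\det(I+Q^{-1}C_T)^{-1/2}\exp\big(\tfrac12s(C_T+Q)^{-1}s'\big)\Big]\le1 .$$

It follows that $sC_T^{-1}s'\le2p\eta T+O_P(1)$. By (1.2) and (6.3), $|\hat F_T-H_T|^2\le K\eta$ with probability tending to one. Since $\eta$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 2.3.** By Lemma 6.1, for small $\eta$ the event $\{|\tilde F_T-F^\lambda|\le\eta\}$ implies $|(\tilde F_T-F)w_0|\ge c$. On the other hand, (2.2) gives

$$|(\tilde F_T-F)w_0|\le|(\tilde F_T-F)e^{FT}|\,|e^{-FT}w_0|\le KT^{m-1}e^{-aT}|(\tilde F_T-F)J_T^{1/2}| .$$

Therefore

$$R_T(q;\tilde F,F)\ge cT^{-(m-1)q}e^{aqT}P_F(|\tilde F_T-F^\lambda|\le\eta).$$

Lemma 6.2 gives the first assertion. Lemmas 6.1 and 6.3 give the rest. ∎

**Proof of Theorem 2.4.** Choose $\lambda\in\sigma_+$ with $\nu=q^*$, and let $\Pi$ be the real spectral projection for $\{\lambda,\bar\lambda\}$. It has rank $\nu$, and $\Pi=AU$ with $U=A'(AA')^{-1}\Pi$.

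Put $\theta_T=1/(2T|\Pi|)$. For real $\theta$ with $|\theta|\le2\theta_T$, let $F_\theta=F+\theta\Pi$, with law $P_\theta$. Given an estimator, put $\tilde\theta={\rm Tr}[(\tilde F_T-F)\Pi]/\nu$. By (2.2),

$$R_T(\nu;\tilde F,F_\theta)\ge c\,e^{\nu aT}E_\theta|\tilde\theta-\theta|^\nu. \tag{6.4}$$

Consider the disjoint events $\mathcal A_k=\{2^k\le\|UY\|<2^{k+1}\}$, for the integers $k$ with $e^{aT/3}\le2^k\le e^{2aT/3}$. There are at least $cT$ of them.

Apply (3.1) with drift $F_\theta$. On the range of $\Pi$, the norm $z\mapsto\|Ue^{F_\theta\cdot}z\|$ is within constant factors of $e^{aT}|z|$. The density of $\Pi Z$ is bounded below near zero. The Gaussian element $UV$ has $E\|UV\|^2=O(T)$, so its norm exceeds $e^{aT/4}$ with probability $o(e^{-2aT})$. All three facts are uniform in $\theta$, and they give

$$P_\theta(\mathcal A_k)\ge c(2^ke^{-aT})^\nu .$$

Let $h=2^{-k}$ and $r_k(\theta)=E_\theta(|\tilde\theta-\theta|^\nu1_{\mathcal A_k})$. The Girsanov densities of $P_{\theta+h}$ and $P_{\theta-h}$ with respect to $P_\theta$ have product $\exp(-h^2\|UY\|^2)$. At each point of $\mathcal A_k$, one of them is therefore at least $e^{-2}$. Since $\tilde\theta$ cannot be closer than $h/2$ to two points at distance $h$,

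$$r_k(\theta-h)+r_k(\theta)+r_k(\theta+h)\ge e^{-2}(h/2)^\nu P_\theta(\mathcal A_k)\ge c\,e^{-\nu aT}.$$

Integrate over $|\theta|\le\theta_T$, noting that $h\le\theta_T$ for large $T$, and sum over $k$. The average of $E_\theta|\tilde\theta-\theta|^\nu$ over $|\theta|\le2\theta_T$ is then at least $cTe^{-\nu aT}$. By (6.4), the theorem follows. ∎

**Concluding remarks and discussion**

The expected information gives the correct order of the error in probability, since $R_T(q)$ is bounded for small $q$ whenever (a) and (b′) hold. Whether it also controls a given moment depends only on the explosive eigenvalues. Zero and purely imaginary eigenvalues, of any multiplicity, cause no loss. In the explosive case the loss comes from the rare paths on which one mode fails to start growing, and Theorem 2.3 shows that changing the estimator cannot remove it.

Some finer questions remain open. We have not found the subexponential factor in Theorem 2.1(iii), nor the constant in Theorem 2.1(ii) outside the setting of Theorem 2.2. Theorem 2.4 needs $AA'$ to be nonsingular. When $q^*$ is attained only at repeated eigenvalues, our lower bound for general estimators gives divergence for $q>q^*$ but does not decide the case $q=q^*$.

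## 7. Appendix

### 7.1 Exponential Polynomials

Every $f\in\mathcal E$ has a unique decomposition $f=\sum_\lambda f_\lambda$ over the eigenvalues of $F$, where $f_\lambda(t)$ is $e^{\lambda t}$ times a polynomial of degree less than $p$. Let $f^0$ be the sum of the $f_\lambda$ with ${\rm Re}\,\lambda=0$.

**LEMMA 7.1** *Let $f\in\mathcal E$.*

*(i) For all $s$, $\|f\|_{[s,s+1]}\le K\|f\|_{[s-1,s]}$.*

*(ii) If $I\subset I'$ are intervals with $|I|\ge1$ and $|I'|\le k|I|$, then $\|f^0\|_{I'}\le K_k\|f\|_I$.*

**Proof.** The space $\mathcal E$ is finite-dimensional and invariant under translation. So (i) follows from the equivalence of norms.

The maps $f\mapsto f_\lambda$ commute with translations. The same argument gives $\|f_\lambda\|_I\le K\|f\|_I$ for all intervals of length one. This extends to every interval of length at least one, by covering it with unit subintervals that overlap at most twice.

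If ${\rm Re}\,\lambda=0$, then $|f_\lambda|$ is the modulus of a polynomial of degree less than $p$. Rescale $I$ to $[0,1]$, so that $I'$ is mapped into $[-k,k+1]$. Equivalence of norms on these polynomials gives $\|f_\lambda\|_{I'}\le K_k\|f_\lambda\|_I$. Summing over such $\lambda$ proves (ii). ∎

### 7.2 Gaussian Polynomials

By a Gaussian polynomial of degree at most two we mean an element of the sum of the Wiener chaoses of $W$ of orders $0$, $1$ and $2$. On this space all the $L^k$ norms, $1\le k<\infty$, are equivalent ([8], Chapter 5).

**LEMMA 7.2** *If $X_T$ are Gaussian polynomials of degree at most two and $\sup_TE|X_T|<\infty$, then $|X_T|$ is tame.*

**Proof.** Split the Gaussian space of $W$ into the span of the coordinates of $Z-EZ$ and its orthogonal complement. This gives a finite expansion

$$X_T=\sum_jX_{T,j}\,h_j(Z).$$

Here the $h_j$ are fixed orthonormal Hermite polynomials of degree at most two. The $X_{T,j}$ are Gaussian polynomials of degree at most two that are independent of $Z$.

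Since $\sum_jEX_{T,j}^2=EX_T^2$ is bounded, all moments of the $X_{T,j}$ are bounded. Hence $E(|X_T|^k\mid Z)\le K_k(1+|Z|)^{2k}$. ∎

The same expansion defines the joint conditional law of $Y$, $C_T$ and $S_T$ given $Z=z$ for every $z$. This is the version used in Lemma 5.1.
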